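# The improved Pareto Upper Confidence Bound algorithm: a short regret analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—The improved Pareto Upper Confidence Bound (iPUCB) algorithm of Drugan, Nowé and Manderick samples arms with vector rewards in rounds and deletes those that appear dominated. Its published regret analysis splits into three cases and imports the hardest estimate from the single objective theory. We give a short, self-contained proof that uses one application of Hoeffding's inequality, one induction and geometric series. A single one-sided inequality between pairs of empirical means both protects the Pareto optimal arms and removes the suboptimal arms on time. The resulting bound has the same leading term and smaller additive terms, without the factor equal to the size of the Pareto front.**

## I. Introduction

In a multi-objective multi-armed bandit [1], each pull yields a vector of rewards, and a policy pays for the distance between the pulled arm and the Pareto front. Drugan, Nowé and Manderick [2] adapted the improved UCB algorithm of Auer and Ortner [3] to this setting. For $N$ pulls, $D$ objectives, arms $I$, Pareto front $I^*$ and gaps $\Delta_i$, their Theorem 1 bounds the regret of iPUCB by

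$$\sum_{i\in I:\Delta_i>\lambda}\left(\Delta_i+\frac{32\ln(N|I^*|D\Delta_i^2)}{\Delta_i}+\frac{32+64|I^*|}{\Delta_i}\right)+\sum_{j\in I:\Delta_j\le\lambda}\frac{64|I^*|}{\lambda}+N\max_{i\in I:\Delta_i\le\lambda}\Delta_i \tag{1}$$

for every $\lambda\ge\sqrt{e/N}$.

The proofs in [2] and [3] treat two accidents separately: a suboptimal arm survives too long, or an optimal arm is deleted. The second leads to a sum over the round of deletion and the responsible arm, and in [2] also over the deleted arm. Perchet and Rigollet [4] make the same separation for successive elimination. We exclude both accidents with one event per round.

Several ingredients are borrowed. Comparing each gap with a halving scale comes from [3]. Hoeffding's inequality for a difference of two arms, and a decomposition of the regret at the first failure, appear in [4]. Charging the first failed round at the scale of that round is also used for linear bandits in [5, Section 6], the closest precedent we know for our accounting. Splitting the arms at a random threshold is familiar from the analysis of MOSS [6, Chapter 9]. Our contribution is to combine these ideas with a single event suited to Pareto dominance, and so obtain (1) with its constants.

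Section II fixes the setting. Section III describes iPUCB, proves the bound and compares the proofs. Section IV concludes.

## II. The multi-objective bandit setting

There are $K\ge2$ arms, $I=\{1,\dots,K\}$. Arm $i$ yields i.i.d. reward vectors in $[0,1]^D$ with mean $\mu_i=(\mu_i^1,\dots,\mu_i^D)$. Different arms are independent, while the objectives of one reward may be dependent.

A vector *dominates* another if it is at least as large in every objective and larger in some objective. The *Pareto front* $I^*$ consists of the arms whose mean is dominated by no other mean.

The only external result we use is Hoeffding's inequality [7]. If $Y$ is a sum of $r$ independent random variables, each confined to an interval of length $b$, then for $x>0$

$$\mathbb P[Y\le\mathbb E Y-x]\le\exp\left(-\frac{2x^2}{rb^2}\right). \tag{2}$$

### A. The Pareto projection regret

The virtual reward $\nu_i^*=\mu_i+\Delta_i\mathbf 1$ is obtained by raising all objectives of $\mu_i$ equally, up to the boundary of the region dominated by the front. Explicitly (see also [8]),

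$$\Delta_i=\max_{h\in I^*}\ \min_{1\le d\le D}\,(\mu_h^d-\mu_i^d)\in[0,1]. \tag{3}$$

This is the gap used in the proof in [2], through the identity $\nu_i^*=\mu_i+\Delta_i$. Equation 1 of [2] carries an extra factor $\sqrt D$. With that factor the bound (1) is false in general, as we show in Section III-A.

If $T_i$ is the number of pulls of arm $i$ up to trial $N$, the cumulative regret is

$$\mathcal R_p=\sum_{i\in I}\Delta_i\,\mathbb E[T_i].$$

## III. Improved Pareto UCB

We assume $N\ge3$, since otherwise $\lambda>1$ and the last term of (1) alone bounds the regret. Put $A=N|I^*|D$ and $M=\lfloor\frac12\log_2(N/e)\rfloor$. For $0\le t\le M$, let

$$L_t=\ln(A4^{-t})\ge1,\qquad n_t=\lceil2\cdot4^tL_t\rceil,\qquad c_t=\sqrt{\frac{L_t}{2n_t}}\le2^{-t-1}.$$

**Algorithm 1** Improved Pareto UCB (iPUCB) [2]

1. Set $B_0\leftarrow I$.
2. For $t=0,\dots,M$:
   - Pull each arm $j\in B_t$ a further $n_t$ times, and compute its empirical mean $\widehat\mu_{j,t}$.
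   - Form $B_{t+1}$ by deleting each $j\in B_t$ for which some $h\in B_t$ satisfies $\widehat\mu_{h,t}^d-\widehat\mu_{j,t}^d>2c_t$ for all $d$.
3. Return $B_M$.

The deletion test is the condition of [2] that $\widehat\nu_j^*-c_t\mathbf 1$ dominates $\widehat\mu_j+c_t\mathbf 1$, written out with the empirical version of (3). We may let $h$ range over all of $B_t$, because every active arm is weakly dominated by a member of the empirical front.

Play stops when the budget $N$ is spent. Any pulls left after round $M$ may be given to arms of $B_M$ in any way.

We draw all reward sequences in advance and let $\widehat\mu_{j,t}$ be the average of the first $m_t=n_0+\dots+n_t$ rewards of arm $j$. This defines all $\widehat\mu_{j,t}$ and $B_t$, whether or not arm $j$ is active or round $t$ is reached within the budget.

**Theoretical analysis.** Comparing terms shows that the following bound is at most (1).

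*Theorem 1:* For all reward distributions with support in $[0,1]^D$ and all $\lambda\ge\sqrt{e/N}$, Algorithm 1 satisfies

$$\mathcal R_p\le\sum_{i:\Delta_i>\lambda}\frac{32\ln(N|I^*|D\Delta_i^2)}{\Delta_i}+\sum_{j\in I}\frac{24}{\max(\Delta_j,\lambda)}+N\max_{i:\Delta_i\le\lambda}\Delta_i .$$

*Proof:* Define the deterministic scales and sets

$$w_t=\sqrt{12}\cdot2^{-t},\qquad S_t=\{j\in I:\Delta_j\le w_t\}.$$

Then $S_0=I$ and $w_{t+1}\ge\sqrt{12}\,c_t>(2+\sqrt2)c_t$. Call round $t\le M$ *good* if

$$\widehat\mu_{h,t}^d-\widehat\mu_{j,t}^d\ \ge\ \mu_h^d-\mu_j^d-\sqrt2\,c_t\qquad\text{for all }h\in I^*,\ j\in S_t,\ d\le D, \tag{4}$$

and *bad* otherwise.

*Step 1: if all rounds before $t$ are good, then $I^*\subseteq B_t\subseteq S_t$.*

This holds for $t=0$. Suppose that the inclusions hold for $t$ and that round $t$ is good. Take any $j\in B_t\subseteq S_t$.

Each $h\in I^*$ has an objective $d$ with $\mu_h^d\ge\mu_j^d$. There, (4) gives $\widehat\mu_{j,t}^d-\widehat\mu_{h,t}^d<2c_t$, so $j$ does not delete $h$. Hence $I^*\subseteq B_{t+1}$.

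If $j\notin S_{t+1}$, let $h\in I^*\subseteq B_t$ attain the maximum defining $\Delta_j$. In every objective, the right side of (4) is at least $\Delta_j-\sqrt2c_t>w_{t+1}-\sqrt2c_t>2c_t$, so $h$ deletes $j$. Hence $B_{t+1}\subseteq S_{t+1}$.

*Step 2: the cost of bad rounds.*

The inequalities in (4) with $h=j$ always hold. By (2) with $r=2m_t$ and $b=1/m_t$, each of the others fails with probability at most $e^{-2m_tc_t^2}\le e^{-L_t}=4^t/A$. Round $t$ is therefore bad with probability at most $|S_t|4^t/N$.

Let $Z$ be the sum of $w_t$ over the bad rounds with $w_t>\lambda$. Since $4^tw_t=12/w_t$ doubles from one round to the next,

$$N\,\mathbb E[Z]\le\sum_{t:\,w_t>\lambda}|S_t|\,\frac{12}{w_t}\le\sum_{j\in I}\ \sum_{t:\,w_t\ge\max(\Delta_j,\lambda)}\frac{12}{w_t}\le\sum_{j\in I}\frac{24}{\max(\Delta_j,\lambda)}. \tag{5}$$

*Step 3: if $\Delta_i>\max(\lambda,Z)$, then $T_i\le32\ell/\Delta_i^2$, where $\ell=\ln(A\Delta_i^2)\ge1$.*

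Let $u\ge0$ be the last integer with $w_u\ge\Delta_i$, so that $3<4^u\Delta_i^2\le12$.

If $u\ge M$, the trivial bound $T_i\le N$ suffices. Indeed, $N<e4^{M+1}$ puts $x=N\Delta_i^2$ in $[e,48e]$. The inequality $x\le32\ln x$ holds at both ends of this interval, and hence throughout it by concavity.

So let $u<M$. Every round $t\le u$ has $w_t\ge\Delta_i>\max(\lambda,Z)$, and is good by the definition of $Z$. Step 1 gives $i\notin B_{u+1}$, so $T_i\le m_u$. For $0\le k\le u$ we have

$$L_{u-k}\le\ell-\ln3+k\ln4\le\ell-1+\tfrac32k.$$

Using $n_t\le4^t(2L_t+1)$, $\sum_{k\ge0}4^{-k}=\frac43$ and $\sum_{k\ge0}k4^{-k}=\frac49$, we obtain

$$T_i\le\sum_{k=0}^u n_{u-k}\le4^u\sum_{k\ge0}\frac{2\ell-1+3k}{4^k}=\frac83\,4^u\ell\le\frac{32\ell}{\Delta_i^2}.$$

*Conclusion.* The arms not covered by Step 3 have $\Delta_i\le Z$ or $\Delta_i\le\lambda$, and together receive at most $N$ pulls. Thus, on every run,

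$$\sum_{i\in I}\Delta_iT_i\le\sum_{i:\Delta_i>\lambda}\frac{32\ln(A\Delta_i^2)}{\Delta_i}+NZ+N\max_{i:\Delta_i\le\lambda}\Delta_i .$$

Taking expectations and applying (5) proves the theorem. ■

**Discussion.** The proof removes three parts of the analysis in [2].

- *The case split on deletions.* Cases (a) and ($b_2$) of [2] estimate late survival and wrongful deletion separately. The second needs a triple sum whose value is taken from [3]. Here the single line (5) replaces both, and we never ask which optimal arm was lost or which arm deleted it.
- *Concentration of the virtual reward.* The vector $\widehat\nu_i^*$ is a max-min expression over a random set of arms, so Hoeffding's inequality does not apply to it directly. Event (4) involves only sample averages indexed by deterministic sets.
- *Separate upper and lower deviations.* An optimal arm is lost, or a suboptimal arm first overstays, only if the advantage of an optimal arm is underestimated. One direction of deviation therefore suffices.

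The argument also needs none of the ordering of gaps, time-uniform deviation bound or summation by parts used in [4].

Two variants of the algorithm are covered as well. First, the analysis in [2] counts pulls as in [3], where round $t$ only brings the total for each active arm up to $n_t$. Our proof uses only that $m_t$ is deterministic and $n_t\le m_t\le n_0+\dots+n_t$, so it applies unchanged.

Second, if $|I^*|$ is unknown, one may run the algorithm with $A=ND$. This multiplies the probability of a bad round by $|I^*|$ and affects no other step. Theorem 1 then holds with $\ln(ND\Delta_i^2)$ as the logarithm and $24|I^*|$ in place of $24$, which is still at most (1).

### A. The Euclidean projection distance

Equation 1 of [2] measures a gap by $\delta_i=\|\nu_i^*-\mu_i\|_2=\sqrt D\,\Delta_i$. The regret in these units is exactly $\sqrt D\,\mathcal R_p$, so Theorem 1 bounds it after multiplication by $\sqrt D$. One cannot instead replace $\Delta_i$ by $\delta_i$ in both the regret and (1).

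*Example 1:* Let $D\ge5$, and take two arms with constant rewards $\varepsilon\mathbf 1$ and $\mathbf 0$. Here $\varepsilon=0.95\cdot2^{-s}$, and the integer $s$ is fixed so that $\delta=\sqrt D\,\varepsilon\le1$.

For fixed $t$, we have $2c_t\to2^{-t}$ as $N\to\infty$. For large $N$, the second arm therefore survives rounds $0,\dots,s$, and round $s+1$ ends after $O(\ln N)$ pulls. That arm is pulled at least $n_{s+1}\sim7.22\ln N/\varepsilon^2$ times, so the Euclidean regret eventually exceeds

$$7D\ln N/\delta\ge35\ln N/\delta.$$

With Euclidean gaps and $\lambda=\delta/2$, expression (1) equals only $32\ln N/\delta+O(1)$. □

As a statement for all $D$, the theorem of [2] must therefore be read with the gap (3), as its own proof does.

## IV. Conclusions

The regret bound of iPUCB follows from one invariant. Until the first bad round, the active set contains the Pareto front and only arms whose gap is at most the current scale. Charging each bad round at its own scale gives the bound of [2] for all its values of $\lambda$. The additive constants $32+64|I^*|$ and $64|I^*|$ are both reduced to $24$.

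## References

[1] M. M. Drugan and A. Nowé, "Designing multi-objective multi-armed bandits algorithms: a study," in *Proc. International Joint Conference on Neural Networks (IJCNN)*, 2013.

[2] M. M. Drugan, A. Nowé, and B. Manderick, "Pareto Upper Confidence Bounds algorithms: an empirical study," in *Proc. IEEE Symposium on Adaptive Dynamic Programming and Reinforcement Learning (ADPRL)*, 2014.

[3] P. Auer and R. Ortner, "UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem," *Periodica Mathematica Hungarica*, vol. 61, no. 1-2, pp. 55–65, 2010.

[4] V. Perchet and P. Rigollet, "The multi-armed bandit problem with covariates," *The Annals of Statistics*, vol. 41, no. 2, pp. 693–721, 2013.

[5] "Arm elimination is optimal for linear bandits," preprint, arXiv:2612.23457, 2026.

[6] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

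[7] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.

[8] P. Auer, C.-K. Chiang, R. Ortner, and M. M. Drugan, "Pareto front identification from stochastic bandit feedback," in *Proc. International Conference on Artificial Intelligence and Statistics (AISTATS)*, PMLR 51, 2016, pp. 939–947.
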